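\documentclass[final,1p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\f}{\mathbf f}
\newcommand{\g}{\mathbf g}
\newcommand{\p}{\mathbf p}
\newcommand{\rr}{\mathbf r}
\newcommand{\Ah}{\hat{\mathcal A}}
\newcommand{\PP}{\mathcal P}
\newcommand{\HH}{\mathcal H}

\begin{document}
\begin{frontmatter}

\title{Undecidability of Symbol based Convergence Analysis in Two-Grid Methods for Block Toeplitz Saddle-Point Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For saddle-point systems with bi-level block circulant blocks, conditions on the symbols guarantee that a two-grid method converges at a rate independent of the size. The conclusion is usually carried over to the Toeplitz systems with the same symbols. We prove that no algorithm can tell when this is legitimate. Among the rational data that satisfy the circulant conditions and generate nonsingular Toeplitz systems, neither the cases with a size-independent rate nor the remaining cases are semidecidable. This holds with blocks of size 64, the five-point Laplacian as velocity matrix, and bilinear interpolation.

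One family of examples is the staggered Stokes stencil, written in a periodic pressure basis that depends on one integer. For it, the question stays undecidable under GMRES acceleration. A second family consists of arbitrarily small perturbations of a fixed problem whose Schur symbol has a zero. It shows that the asymptotic convergence factor cannot be computed to within a fixed positive error. On the way we prove that the stability of bi-level block Toeplitz matrices is undecidable along a fixed line of $3\times3$ trigonometric polynomials. Finally, for a vanishing $(2,2)$ block and under the same symbol conditions, we compute different prolongations that give a size-independent rate whenever the Toeplitz systems are nonsingular.
\end{abstract}

\begin{keyword}
Multigrid methods, saddle-point systems, block Toeplitz matrices, spectral symbol, undecidability
\end{keyword}
\end{frontmatter}

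\section{Introduction}

The appeal of symbol based analysis is that a statement about matrices of every size is reduced to the inspection of a few trigonometric polynomials. For positive definite block structured matrices this is done in \cite{block}. For saddle-point matrices, Notay \cite{notay} introduced a triangular transformation after which point smoothing and a block diagonal prolongation give a convergent Two-Grid Method (TGM). Bolten, Donatelli, Ferrari and Furci expressed his assumptions through the symbols, for scalar blocks in \cite{scalar} and for multilevel matrix-valued blocks in \cite{source}.

The convergence theorem of \cite{source} is proved for circulant matrices. A remark at the end of its Section 2 extends it to Toeplitz matrices, on the ground that the two differ by a correction of low rank and that a Krylov method removes the resulting outliers. In some other settings the passage from the periodic to the bounded problem has been justified, by additional boundary relaxation \cite{brandt} or by periodic extension \cite{rgz}. In general some further hypothesis is to be expected, since a nonsingular symbol does not ensure that the Toeplitz matrices have uniformly bounded inverses. For one level, the missing condition is given by Wiener--Hopf factorization. For two levels, Kozak's theorem reduces it to the invertibility of four quarter-plane Toeplitz operators, for which the classical theory provides a Fredholm criterion \cite{bs,dh}.

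This leads to the question studied here: which condition on the symbols characterizes the optimality of the TGM for bi-level block Toeplitz saddle-point systems? We show that no computable condition does. The results are the following.
\begin{itemize}
\item Uniform invertibility of bi-level block Toeplitz matrices is undecidable for $3\times3$ symbols of a fixed degree (Theorem \ref{thm:stab}).
\item Optimality of the TGM is undecidable for the staggered Stokes stencil in a periodic pressure basis (Theorem \ref{thm:stokes}), also with GMRES acceleration (Theorem \ref{thm:gmres}). In the bad cases this basis is ill-conditioned on the square.
\item Ill-conditioning of the basis is not the only cause. For three model problems whose Schur symbol has a zero, a change of basis arbitrarily close to the identity is enough. The convergence factors then either stay below a fixed $\rho_0<1$ or tend to $1$, and no algorithm tells which (Theorem \ref{thm:gap}).
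\end{itemize}
Although a given method cannot always be certified, a certified method can be constructed from the symbols (Theorem \ref{thm:repair}).

Undecidability for translation invariant problems is known from the spectral gap of quantum spin systems \cite{cpw}, where the matrices act on tensor products of exponential dimension. We start from Conway's theorem on Collatz-type maps \cite{conway}. Generating functions for the Collatz map appear in \cite{bm}, and removing products by enlarging a matrix is Higman's linearization trick \cite{higman}. Our construction runs a Collatz-type orbit back and forth between two sides of the grid, while the equations in the interior remain invertible for a trivial reason.

The paper is organized as follows. Subsections \ref{ssec:not} and \ref{ssec:tgm} fix the notation and describe the method. Section \ref{sec:two} bounds its convergence factor from both sides, and Section \ref{sec:stab} deals with stability. Section \ref{sec:stokes} contains the two families of saddle-point systems and the main result, Theorem \ref{thm:main}. Krylov acceleration is treated in Section \ref{sec:krylov} and the choice of prolongations in Section \ref{sec:repair}.

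\subsection{Notation and preliminary results}\label{ssec:not}

We write $z_j={\rm e}^{\iota\theta_j}$, $j=1,2$. For a matrix-valued function $\f=\sum_{k\in\mathbb Z^2}\hat\f_kz^k$, the Toeplitz matrix $T_n(\f)$ has the blocks $\hat\f_{i-j}$ with $i,j\in\{0,\dots,n-1\}^2$. The Laurent operator $L(\f)$ has the same blocks with $i,j\in\mathbb Z^2$, and $\mathcal C_n(\f)$ is the circulant matrix. Thus $T_n(z^k)$ moves a grid function by $k$ and discards what leaves the grid. Norms are Euclidean unless indicated, and $\|T_n(\f)\|\le\|\f\|_\infty$. All trigonometric polynomials have rational Fourier coefficients, so they can be given to an algorithm.

We use two elementary identities. If the Fourier coefficients of $f$ and $g$ are supported in the same closed quadrant of $\mathbb Z^2$, then
\begin{equation}\label{eq:mult}
T_n(fg)=T_n(f)T_n(g),
\end{equation}
because a coordinatewise monotone path between two grid points stays in the grid. Next, let $w=z_1z_2$, and let $W$ be the coordinate projection onto the two axes, that is, onto the sites with $i_1i_2=0$. Comparing the entries gives, for every $f$,
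\begin{equation}\label{eq:W}
T_n(f)-T_n(w)T_n(w^{-1}f)=WT_n(f).
\end{equation}

\begin{Theorem}[\cite{conway}]\label{thm:conway}
There is a map $\chi$ of the positive integers into themselves such that $\chi(j)/j$ is periodic and the set
\[
\HH=\{k\ge1:\ \chi^i(k)=1\text{ for some }i\ge0\}
\]
is not decidable.
\end{Theorem}

This is Conway's simulation theorem, applied to a partial recursive function that is zero on the halting set and undefined elsewhere. The set $\HH$ is semidecidable, so its complement is not. We fix $\chi$ for the whole paper.

\subsection{TGM for saddle-point systems}\label{ssec:tgm}

As in the Stokes application of \cite{source}, the $(2,2)$ block is zero:
\[
\mathcal A_n=\begin{bmatrix}A&B^T\\B&O\end{bmatrix},\quad
A=\diag\big(T_n(\f_{A_x}),T_n(\f_{A_y})\big),\quad
B=[T_n(\f_{B_x}),T_n(\f_{B_y})].
\]
The symbols $\f_{A_x},\f_{A_y}$ are $s_a\times s_a$ and $\f_{B_x},\f_{B_y}$ are $s_c\times s_a$. We put $\f_A=\diag(\f_{A_x},\f_{A_y})$, $\f_B=[\f_{B_x},\f_{B_y}]$, $S=BA^{-1}B^T$ and $\f_S=\f_B\f_A^{-1}\f_B^H$. With $D_A=\diag(A)$, the transformation of \cite{notay} is
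\[
\Ah=\begin{bmatrix}I&O\\\alpha BD_A^{-1}&-I\end{bmatrix}\mathcal A_n
\begin{bmatrix}I&-\alpha D_A^{-1}B^T\\O&I\end{bmatrix}
=\begin{bmatrix}A&\hat B^T\\-\hat B&\hat C\end{bmatrix},
\]
where
\[
\hat B=B(I-\alpha D_A^{-1}A),\qquad \hat C=BMB^T,\qquad
M=2\alpha D_A^{-1}-\alpha^2D_A^{-1}AD_A^{-1}.
\]
The same formulas applied to the symbols define $\f_{\hat C}$.

For even $n$, let $K_n$ insert a coarse grid function at the sites with two even coordinates. A symbol $\p$ defines the prolongation $T_n(\p)(K_n\otimes I)$. Three symbols $\p_{A_x},\p_{A_y},\p_{\hat C}$ give in this way $\PP=\diag(P_A,P_{\hat C})$. With $\mathcal D=\diag(\Ah)=\diag(D_A,D_{\hat C})$, the iteration matrix of the TGM and its spectral radius are
\[
E=(I-\omega\mathcal D^{-1}\Ah)\big(I-\PP(\PP^T\Ah\PP)^{-1}\PP^T\Ah\big),
\qquad \rho_n=\rho(E).
\]
Let $d(\f)$ be the smallest diagonal entry of $\hat\f_0$, and let
$\beta=\max_{\zeta\in\{x,y\}}\|\f_{A_\zeta}\|_\infty/d(\f_{A_\zeta})$.

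\begin{Definition}\label{def:adm}
The symbols and the positive rational numbers $\alpha,\omega$ are \emph{admissible data} if the following conditions hold.
\begin{itemize}
\item[(H1)] Each of $\f_{A_x},\f_{A_y},\f_{\hat C}$ is positive definite for $\theta\ne0$ and has a kernel of dimension at most one at $\theta=0$.
\item[(H2)] For each of these three symbols $\f$, the corresponding prolongation $P_\infty$ on the infinite grid is bounded below, and there is a constant $c$ such that
$\dist(x,\range P_\infty)^2\le c\langle L(\f)x,x\rangle$ for all $x\in\ell^2$.
\item[(H3)] The symbol $\f_S$ is bounded, $\alpha<2/\beta$, and
$\omega<2\min\{2\alpha-\alpha^2\beta,\ d(\f_{\hat C})/\|\f_S\|_\infty\}$.
\end{itemize}
The data are \emph{regular} if, for every even $n$, $\mathcal A_n$ is nonsingular, $\PP$ has full column rank and $\rho_n<1$. The TGM is \emph{optimal} if moreover $\sup_n\rho_n<1$.
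\end{Definition}

\begin{Remark}
Let $\Omega(\theta)=\theta+\{0,\pi\}^2$ and $\mathbf m=\sum_{\xi\in\Omega(\theta)}\p(\xi)^H\p(\xi)$. In Fourier variables, the diagonal blocks of the orthogonal projector onto $\range P_\infty$ are the values of $\mathbf s=\p\mathbf m^{-1}\p^H$. Hence (H2) says that $\mathbf m>0$ and $0\le I-\mathbf s\le c'\f$. It follows that $\mathbf s(0)$ fixes $\ker\f(0)$ and that $1-\lambda_{\max}(\mathbf s)\le c'\lambda_{\min}(\f)$. These are the conditions on the prolongations in \cite{source}.

So admissible data for which the three kernels have dimension exactly one satisfy the symbol hypotheses of \cite[Section 2]{source}. We omit only the requirement that the zero avoid the Fourier grid. It serves to make the circulant matrices nonsingular, and the Stokes application in \cite{source} also has its zero at the origin.
\end{Remark}

\section{Two-sided estimates for the TGM}\label{sec:two}

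We need to recognize slow convergence as well as fast convergence. The next lemma is a variant of the analysis in \cite{notay,notay10}, with $S$ in place of $\hat C$ in the approximation property. Let $\kappa_A,\kappa_S$ be the smallest constants such that
\[
\min_y\|u-P_Ay\|_{D_A}^2\le\kappa_A\,u^TAu,\qquad
\min_y\|p-P_{\hat C}y\|_{D_{\hat C}}^2\le\kappa_S\,p^TSp
\]
for all $u$ and $p$, and let
\[
\gamma=\max\left\{\big(2\alpha-\alpha^2\lambda_{\max}(D_A^{-1}A)\big)^{-1},\
\lambda_{\max}(D_{\hat C}^{-1}S)\right\}.
\]

\begin{Lemma}\label{lem:two}
Let $A$ be positive definite, let $B^T$ and $\PP$ have full column rank, and let $0<\alpha<2/\lambda_{\max}(D_A^{-1}A)$ and $\omega>0$.
\begin{itemize}
\item[(a)] If $\omega<2/\gamma$, then $\rho(E)^2\le1-\omega(2/\gamma-\omega)(\kappa_A+\kappa_S)^{-2}$.
\item[(b)] If $\kappa_S\ge6\kappa_A$, then $E$ has a real eigenvalue in $[1-2\omega/\kappa_S,1)$.
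\end{itemize}
\end{Lemma}

\begin{proof}
By a diagonal scaling we may assume $\mathcal D=I$. Let the columns of $Q=\diag(Q_A,Q_C)$ be an orthonormal basis of $(\range\PP)^\perp$. Then $\kappa_A=\|Q_A^TA^{-1}Q_A\|$ and $\kappa_S=\|Q_C^TS^{-1}Q_C\|$.

The two Schur complements of $\Ah$ are $\hat C+\hat BA^{-1}\hat B^T=S$ and $Y=A+\hat B^T\hat C^{-1}\hat B$. Since $B^T(BMB^T)^{-1}B\le M^{-1}$,
\[
A\le Y\le A+(I-\alpha A)^2M^{-1}=M^{-1}\le\gamma I.
\]
Block inversion gives
\[
Z:=Q^T\Ah^{-1}Q=\begin{bmatrix}Z_1&-Z_0^T\\Z_0&Z_2\end{bmatrix},
\]
with $Z_1=Q_A^TY^{-1}Q_A$, $Z_2=Q_C^TS^{-1}Q_C$ and $Z_0=Q_C^TS^{-1}\hat BA^{-1}Q_A$. From $Q_AQ_A^T\le\kappa_AA$ and $\hat BA^{-1}\hat B^T\le S$ we obtain
\begin{equation}\label{eq:Z}
Z+Z^T\ge\tfrac2\gamma I,\qquad \|Z_1\|\le\kappa_A,\qquad
\|Z_2\|=\kappa_S,\qquad Z_0Z_0^T\le\kappa_AZ_2.
\end{equation}
In particular $\|Z^{-1}\|\le\gamma$ and $\|Z\|\le\kappa_A+\kappa_S$.

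The coarse matrix is nonsingular, as $\Ah+\Ah^T$ is positive definite. The coarse grid correction is the projector with kernel $\range\PP$ and range $\ker(\PP^T\Ah)$, so it equals $\Ah^{-1}QZ^{-1}Q^T$. Therefore $E\PP=O$ and $Q^TE=(I-\omega Z^{-1})Q^T$. Apart from zero, $E$ and $I-\omega Z^{-1}$ have the same eigenvalues. For $x=Zy$ we have
\begin{equation}\label{eq:contr}
\|(I-\omega Z^{-1})x\|^2=\|x\|^2-2\omega y^TZy+\omega^2\|y\|^2
\le\|x\|^2-\omega(2/\gamma-\omega)\|y\|^2,
\end{equation}
which proves (a).

For real $\lambda>\kappa_A$, the matrix $Z-\lambda I$ is singular exactly when the symmetric matrix
\[
Z_2-\lambda I-Z_0(\lambda I-Z_1)^{-1}Z_0^T
\]
is singular. At $\lambda=\kappa_S/2\ge3\kappa_A$, this matrix is at least $(Z_2-\kappa_SI)/2$ by \eqref{eq:Z}, so its largest eigenvalue is nonnegative. For large $\lambda$ it is negative definite. Hence $Z$ has a real eigenvalue $\lambda\ge\kappa_S/2$, and (b) follows.
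\end{proof}

The proof also applies to complex matrices. Applied to the symbols on each set $\Omega(\theta)$ not containing $0$, it shows that the convergence factor predicted by Fourier analysis is smaller than one for all admissible data.

\section{Stability in the bi-level block setting}\label{sec:stab}

\begin{Definition}
A \emph{rational kernel} is an infinite matrix $X=(X_{ij})_{i,j\ge1}$ such that
\[
\phi(s,t):=\sum_{i,j\ge1}X_{ij}s^it^j=\frac{h(s,t)}{a(s,t)},
\]
where $h$ and $a$ are polynomials with rational coefficients and $a$ has no zero for $|s|,|t|\le1$. Its leading $r\times r$ section is denoted by $X^{(r)}$.
\end{Definition}

Given such a representation, put $a_1=a(z_2,z_1^{-1})$ and $a_2=a(z_1,z_2^{-1})$. Define $h_1,h_2,\phi_1,\phi_2$ in the same way, and let
\begin{equation}\label{eq:g}
\g=\begin{bmatrix}
a_1-h_1&-h_2&w\\
-a_1&a_2&0\\
-w^{-1}h_1&-w^{-1}h_2&1
\end{bmatrix}.
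\end{equation}
Subtracting $w$ times the third row from the first shows that $\det\g=a_1a_2$. The determinant never vanishes and does not involve $h$. For the Toeplitz matrix, the same row operation leaves a term on the axes, and this term contains all of $X$.

\begin{Lemma}\label{lem:embed}
Let $n\ge2$. The matrix $T_n(\g)$ is nonsingular if and only if both matrices $I\pm X^{(n-1)}$ are. In that case the following hold.
\begin{itemize}
\item[(a)] Up to factors independent of $n$, $\|T_n(\g)^{-1}\|$ equals
$1+\|(I-X^{(n-1)})^{-1}\|+\|(I+X^{(n-1)})^{-1}\|$.
\item[(b)] If $1\le k<n$ and $T_n(\g)(y_1,y_2,y_3)=(e_{(k,0)}+e_{(0,k)},0,0)$, then $v=T_n(a_1)y_1$ is supported on the axes and
$v(1,0)=[(I-X^{(n-1)})^{-1}]_{1k}$.
\end{itemize}
\end{Lemma}

\begin{proof}
By \eqref{eq:mult}, $T_n(a_i)^{-1}=T_n(1/a_i)$ is uniformly bounded and $T_n(h_i)=T_n(\phi_i)T_n(a_i)$. Consider $T_n(\g)(y_1,y_2,y_3)=(b_1,b_2,b_3)$ and put $v=T_n(a_1)y_1$. The second equation reads $T_n(a_2)y_2=v+b_2$, and the third determines $y_3$. Subtract $T_n(w)$ times the third equation from the first. By \eqref{eq:W} the result is
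\begin{equation}\label{eq:red}
\big(I-WT_n(\phi_1+\phi_2)\big)v=b_1-T_n(w)b_3+WT_n(\phi_2)b_2.
\end{equation}
These operations and their inverses are bounded uniformly in $n$.

Split the sites into those on the axes and the others. The matrix in \eqref{eq:red} is block triangular, with a uniformly bounded off-diagonal block, and its diagonal block for the other sites is the identity.

The term $X_{ij}z_1^{-j}z_2^{i}$ of $\phi_1$ moves the site $(j',0)$ to $(j'-j,i)$. Since $i\ge1$, this lies on an axis only when $j=j'$. The same term moves every site $(0,j')$ out of the grid. For $\phi_2$ the two axes are exchanged. So the diagonal block for the axes is
\[
[1]\oplus\begin{bmatrix}I&-X^{(n-1)}\\-X^{(n-1)}&I\end{bmatrix},
\]
where the first summand belongs to the corner. The second summand is orthogonally similar to $(I-X^{(n-1)})\oplus(I+X^{(n-1)})$. All the assertions follow.
\end{proof}

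We now encode $\chi$. For rational $0<\eta\le1/2$, let $F$ have the entries $F_{\chi(j),j}=\eta^{\,j+\chi(j)}$ and no other nonzero entries. If $\chi(j)/j$ has period $q$, the generating function of $F$ is
\begin{equation}\label{eq:F}
\sum_{j=1}^{q}\frac{(\eta s)^{\chi(j)}(\eta t)^j}
{1-(\eta s)^{\chi(j+q)-\chi(j)}(\eta t)^{q}}.
\end{equation}
Thus $F$ is a rational kernel. Its Frobenius norm is at most $12^{-1/2}<1/3$. Define
\[
\pi_k^{(r)}=[(I-F^{(r)})^{-1}]_{1k}\quad(k\le r),\qquad \pi_k^{(r)}=0\quad(k>r).
\]
The Neumann series has nonnegative terms and follows the orbit of $k$. Hence $\pi_k^{(r)}\in[0,3/2]$ is nondecreasing in $r$, and
\begin{equation}\label{eq:pi}
k\in\HH\iff\pi_k^{(r)}>0\text{ for some }r.
\end{equation}

\begin{Theorem}\label{thm:stab}
There are $3\times3$ trigonometric polynomials $\g',\g''$ with the following properties. Let $\g_k=\g'+2^k\g''$ for $k\ge1$. Then $\det\g_k$ has no zeros and does not depend on $k$, and $T_n(\g_k)$ is nonsingular for all $n\ge2$. Moreover,
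\begin{enumerate}
\item if $k\in\HH$, then $\sup_n\|T_n(\g_k)^{-1}\|<\infty$;
\item if $k\notin\HH$, then $\|T_n(\g_k)^{-1}\|\ge C_k^{-1}4^{n/3}$ for a constant $C_k>0$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Take $\eta=1/2$, $u=(2^{-j})_{j\ge1}$, $U=\diag(u)$ and $\tau=2^k$. Let $X$ be obtained from
\[
\begin{bmatrix}\tau U+uu^T&ue_1^T&-3uu^T\\U&F&O\\uu^T&O&O\end{bmatrix}
\]
by interleaving the three groups of indices, so that index $j$ of group $i$ becomes $3(j-1)+i$. The generating functions of $U$, $uu^T$ and $ue_1^T$ are
\[
\frac{st}{2-st},\qquad\frac{st}{(2-s)(2-t)},\qquad\frac{st}{2-s}.
\]
Interleaving replaces $(s,t)$ by $(s^3,t^3)$ and shifts the exponents. So $X$ is a rational kernel, with a denominator independent of $\tau$ and a numerator affine in $\tau$. Let $\g_k$ be given by \eqref{eq:g}.

The section $X^{(n-1)}$ contains $r_1\ge r_2\ge r_3=\lfloor(n-1)/3\rfloor$ indices of the three groups. Below, the blocks are truncated accordingly. In $I\pm X^{(n-1)}$ we eliminate the second and third groups, whose diagonal block $\diag(I\pm F,I)$ is uniformly invertible. Note that $3\sum_{j\le r_3}u_j^2=1-4^{-r_3}$.

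The Schur complement in $I+X^{(n-1)}$ is
\[
I+\tau U+(2-4^{-r_3})uu^T-ue_1^T(I+F)^{-1}U.
\]
The last term has norm at most $3^{-1/2}\cdot\frac32\cdot\frac12<\frac12$, and the sum of the others is at least $I$. Hence the inverse has norm at most $2$.

The Schur complement in $I-X^{(n-1)}$ is
\[
H=\diag(1-2^{k-j})-uc^T,\qquad c_j=2^{-j}\big(4^{-r_3}+\pi_j^{(r_2)}\big)>0.
\]
If $r_1<k$, then $-H$ is a positive diagonal matrix plus $uc^T$. It is nonsingular because $u$ and $c$ have positive entries.

If $r_1\ge k$, the $k$th entry of $\diag(1-2^{k-j})$ is zero and the others have modulus at least $1/2$. In the system $Hx=b$, row $k$ gives $c^Tx=-2^kb_k$. The other rows then give $x_j$ for $j\ne k$. Finally the value of $c^Tx$ gives $x_k$, after a division by $c_k$. Since also $He_k=-c_ku$, we find
\[
1/c_k\le\|H^{-1}\|\le C_k/c_k
\]
with $C_k$ independent of $n$. By \eqref{eq:pi}, $c_k$ is bounded away from zero when $k\in\HH$, and it equals $2^{-k}4^{-r_3}$ otherwise. Lemma \ref{lem:embed} concludes the proof.
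\end{proof}

\begin{Remark}
Both proofs apply to the infinite quarter-plane, with $4^{-r_3}$ replaced by $0$. So the quarter-plane Toeplitz operator with symbol $\g_k$ is invertible exactly when $k\in\HH$. It is always Fredholm of index zero, since $X$ is compact.
\end{Remark}

\section{Saddle-point matrices stemming from the Stokes equation and related problems}\label{sec:stokes}

\subsection{Model problems and their hidden block structure}

Let $N=8n$ with $n$ even. On the grid $\{0,\dots,N-1\}^2$ put $\nabla_j=T_N(1-z_j^{-1})$, and let $\Delta=|1-z_1|^2+|1-z_2|^2$. For $\ell\in\{0,1\}$ and $m\in\{1,2\}$, the \emph{model problem} $(\ell,m)$ has
\[
A=I_2\otimes T_N(\Delta^\ell),\qquad
B_0^T=\begin{bmatrix}\nabla_1^m\\\nabla_2^m\end{bmatrix}.
\]
Problem $(1,1)$ is the staggered (MAC) stencil for the Stokes equation. Problem $(0,1)$ is the mixed Poisson, or Darcy, problem, and $(0,2)$ is a mixed form of $\partial_1^4+\partial_2^4$. Problem $(1,2)$ is included because both $\f_A$ and $\f_S$ have a zero.

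We always take $\alpha=1/2$. For each of the three fields we use bilinear interpolation,
\[
P=T_N\big((1+\cos\theta_1)(1+\cos\theta_2)\big)K_N,\qquad V=\range P.
\]

Put $[q]=\|\nabla_1^2q\|+\|\nabla_2^2q\|$ and $S_0=B_0A^{-1}B_0^T$. Linear interpolation from the even indices has norm at most $\sqrt2$, and its error is half a second difference. Interpolating in one direction after the other gives the first of the inequalities
\begin{equation}\label{eq:base}
\dist(q,V)\le[q],\qquad
\tfrac1{64}[q]^2\le q^TS_0q\le\sum_{j=1}^2\|\nabla_j^{m-\ell}q\|^2\le32\|q\|^2.
\end{equation}
The lower bound for $S_0$ follows from $A\le8I$ and $\|\nabla_j\|\le2$. The first upper bound is an equality for $\ell=0$, and for $\ell=1$ it follows from $\nabla_j\nabla_j^T\le T_N(\Delta)$. Since also $\sum_j\nabla_j^T\nabla_j\le T_N(\Delta)$, we have $\kappa_A\le32$. All these estimates hold on $\ell^2(\mathbb Z^2)$ as well.

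Now divide the grid into $n^2$ \emph{cells} of $8\times8$ sites. The matrices above become bi-level block Toeplitz matrices with $s_a=s_c=64$. Grouping the coarse sites in the same way gives $P=T_n(\p)(K_n\otimes I)$ for a trigonometric polynomial $\p$. We identify $\mathbb R^{64}$ with the functions of the position $\{0,\dots,7\}^2$ within a cell. Such a vector is \emph{inner} if it is supported in $\{2,\dots,7\}^2$. A constant matrix applied to a grid function acts on each cell separately.

Our examples are obtained by changing the basis of the pressure space:
\begin{equation}\label{eq:R}
R=T_n(\rr),\qquad B=R^TB_0,\qquad S=R^TS_0R.
\end{equation}

\begin{Lemma}\label{lem:model}
Let $\rr$ be a $64\times64$ trigonometric polynomial such that the Fourier coefficients of $\rr-I$ have inner columns. Suppose that $\rr(\theta)$ and $T_n(\rr)$ are nonsingular for all $\theta$ and all even $n$. Suppose also that all rows of $B$ have norm at least $\mu>0$, for all even $n$. Let $\omega$ be rational with
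\[
0<\omega\le\min\Big\{\frac12,\ \frac{\mu^2}{256\|\rr\|_\infty^2}\Big\}.
\]
Then $B$ is block Toeplitz with symbol $\rr^H\f_{B_0}$, conditions {\rm(H1)} and {\rm(H3)} hold, and the data are regular. Moreover $\omega\gamma\le1$ and
$\frac18\mu^2I\le D_{\hat C}\le32\|\rr\|_\infty^2I$. If $\ell=1$, the three kernels in {\rm(H1)} have dimension exactly one.
\end{Lemma}

\begin{proof}
Extend a grid function $p$ by zero. Outside the grid, $L(\rr)p$ is inner on every cell. Forward differences of order at most two of an inner vector are supported in its own cell. So this part does not contribute to $L(\f_{B_0}^H\rr)p$ on the grid, and $T_n(\f_{B_0}^H\rr)=B_0^TR$. The matrix $B$ has full row rank, because $\nabla_1$ and $R$ are nonsingular.

We have $\frac18I\le M\le I$, and hence $\frac18BB^T\le\hat C\le BB^T$. The same holds for the symbols. After grouping into cells, a scalar symbol $f$ has the eigenvalues $f((\theta+2\pi j)/8)$, $j\in\{0,\dots,7\}^2$. As $\rr$ is nonsingular, this proves (H1) and the statement about the kernels.

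The bounds for $D_{\hat C}$ follow from the assumption on the rows and from $\|B_0\|^2\le32$. In the same way $d(\f_{\hat C})\ge\mu^2/8$. By \eqref{eq:base}, both $\|S\|$ and $\|\f_S\|_\infty$ are at most $32\|\rr\|_\infty^2$. Finally $\beta\le2$. This gives (H3) and $\omega\gamma\le1$, and Lemma \ref{lem:two}(a) gives $\rho_n<1$.
\end{proof}

Condition (H2) for the velocities follows from the bound on $\kappa_A$ on the infinite grid, so only the pressure remains to be checked.

For $i=1,2,3$, let $\psi_i\in\mathbb R^{64}$ have the values $-1,2,-1$ at the positions $(2,i+1)$, $(3,i+1)$, $(4,i+1)$ and vanish elsewhere. These vectors are inner and mutually orthogonal, with $\|\psi_i\|^2=6$. Placed in any cell, they are orthogonal to $V$, because the functions in $V$ are affine between consecutive even indices.

\subsection{The Stokes problem}

\begin{Theorem}\label{thm:stokes}
Consider the Stokes problem $(\ell,m)=(1,1)$ with the change of basis \eqref{eq:R} given by
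\[
\rr_k=I+\tfrac16\Psi(\g_k-I)\Psi^T,\qquad\Psi=[\psi_1,\psi_2,\psi_3].
\]
There is a rational $\omega_0>0$ such that, for every $k\ge1$ and $\omega=\omega_04^{-k}$, the data are admissible and regular. Moreover,
\begin{enumerate}
\item if $k\in\HH$, the TGM is optimal;
\item if $k\notin\HH$, then $1-\rho_n\le C_k2^{-n}$ for a constant $C_k$.
\end{enumerate}
\end{Theorem}

\begin{proof}
The matrix $R$ is orthogonally similar to $I\oplus T_n(\g_k)$. The second summand acts on the span of the vectors $\psi_i$ of all cells, and $R$ is the identity on $V$. Likewise $\det\rr_k=\det\g_k$.

The entries of $B$ are rational numbers with a common denominator independent of $k$ and $n$, and no row is zero. So $\mu$ can be taken independent of $k$. Since $\|\rr_k\|_\infty=O(2^k)$, Lemma \ref{lem:model} applies when $\omega_0$ is small enough.

From $R^{-1}V=V$ and \eqref{eq:base} we get
\[
\dist(p,V)\le\|R^{-1}\|\dist(Rp,V)\le\|R^{-1}\|\,[Rp].
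\]
Here $[Rp]^2\le8\|B^Tp\|^2\le64\,p^T\hat Cp\le64\,p^TSp$. On the infinite grid $L(\rr_k)$ is invertible for every $k$, and the same inequalities give (H2). If $k\in\HH$, Theorem \ref{thm:stab} shows that $\kappa_S$ is bounded in $n$, and Lemma \ref{lem:two}(a) proves the first assertion.

If $k\notin\HH$, Theorem \ref{thm:stab} provides a unit vector $p\perp V$ with $\|Rp\|\le C_k4^{-n/3}$. By \eqref{eq:base} and the lower bound for $D_{\hat C}$, $\kappa_S$ is at least a positive multiple of $4^{2n/3}$. The second assertion follows from Lemma \ref{lem:two}(b).
\end{proof}

The degree of $\rr_k$ is bounded independently of $k$. The input enters only through the coefficient $2^k$.

\subsection{Changes of basis close to the identity}

Now let $m>\ell$. A smooth pressure can then have a large value at the corner $(0,0)$ and a small energy. We let this value start the orbit of $k$. The whole computation is carried by coarse basis functions, so it causes no approximation error. Only the arrival at $1$ produces a component orthogonal to the coarse space.

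\begin{Theorem}\label{thm:gap}
Let $(\ell,m)\in\{(0,1),(0,2),(1,2)\}$, let $0<\varepsilon\le1/8$, and let $0<\omega\le1/1296$ be rational. There are a number $\rho_0<1$ and trigonometric polynomials $\rr_k$, computable from $k$, such that $\|\rr_k-I\|_\infty\le\varepsilon$ and the data given by \eqref{eq:R} are admissible and regular. Moreover,
\begin{enumerate}
\item if $k\notin\HH$, then $\rho_n\le\rho_0$ for all even $n$;
\item if $k\in\HH$, then $1-\rho_n\le C_k/\log n$ when $m-\ell=1$, and $1-\rho_n\le C_kn^{-2}$ when $m-\ell=2$.
\end{enumerate}
\end{Theorem}

\begin{proof}
In this proof $C$ denotes constants independent of $k$ and $n$.

\emph{Step 1: local operators.} Let the columns of $\Phi\in\mathbb R^{64\times4}$ be the coarse hat functions centered at the positions in $\{4,6\}^2$. They are inner and, placed in any cell, belong to $V$.

Let $\Lambda\in\mathbb R^{4\times64}$ return the values at these four centers, after subtracting the bilinear polynomial that interpolates at the positions $\{0,1\}^2$. Then $\Lambda\Phi=I$ and $\Lambda\psi_1=0$. Also, $\Lambda$ vanishes on the bilinear polynomials, which form the common kernel of the second differences within a cell. Therefore
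\begin{equation}\label{eq:Lam}
\|\Lambda q\|\le C[q].
\end{equation}

In one dimension, put $(\varphi x)(j)=x(8j)-8x(8j-7)+7x(8j-8)$, with $x=0$ at negative indices. Let $\Gamma=\varphi\otimes\varphi$. This is a block Toeplitz matrix whose $1\times64$ symbol is a polynomial in $z_1,z_2$. It annihilates inner vectors. For $j\ge1$ the formula for $\varphi$ vanishes on affine functions, so it is a combination of second differences. For $j=0$ it returns $x(0)$. Hence
\begin{equation}\label{eq:Gam}
\|\Gamma q-q(0,0)\,e_{(0,0)}\|\le C[q].
\end{equation}
On the infinite grid there is no exceptional index, and $\|\Gamma q\|\le C[q]$.

\emph{Step 2: the computation.} Let $\g$ be the symbol \eqref{eq:g} for the kernel $F$, with $a$ equal to the product of the denominators in \eqref{eq:F}. For a small rational $\delta>0$ put $\Theta=\diag(\delta,\delta^2,1,\delta^2)$ and
\begin{gather*}
\tilde\g=\Theta\begin{bmatrix}\g&0\\(-z_1^{-2}a_1,0,0)&1\end{bmatrix}\Theta^{-1},
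\qquad \mathbf b=(z_1^k+z_2^k)\,\Theta e_1,\\
\mathbf c=\delta^3\,(z_1^{-1}z_2a_1,\,0,\,0,\,-w)\,\Theta^{-1}.
\end{gather*}
As $\eta\to0$ we have $a\to1$ and $h\to0$. The limit of $\tilde\g-I$ has three nonzero entries, in positions $(1,3)$, $(2,1)$ and $(4,1)$, each of modulus $\delta$. Fix $\eta$ so small that $\|\tilde\g-I\|_\infty\le2\delta$ and $\|a_1\|_\infty\le2$. Then $\|\mathbf b\|_\infty\le2\delta$ and $\|\mathbf c\|_\infty\le3\delta$.

Let $G=T_n(\tilde\g)$. We claim that
\begin{equation}\label{eq:out}
T_n(\mathbf c)\,G^{-1}\,T_n(\mathbf b)\,e_{(0,0)}=\delta^3\pi_k^{(n-1)}e_{(0,1)}.
\end{equation}
For $k\ge n$ both sides vanish. For $k<n$, write $G^{-1}T_n(\mathbf b)e_{(0,0)}=\Theta(y_1,\dots,y_4)$. Then $(y_1,y_2,y_3)$ and $v=T_n(a_1)y_1$ are as in Lemma \ref{lem:embed}(b), and $y_4=T_n(z_1^{-2})v$ by \eqref{eq:mult}. By \eqref{eq:mult} and \eqref{eq:W}, the left side of \eqref{eq:out} is
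\[
\delta^3\big(T_n(z_1^{-1}z_2)v-T_n(w)T_n(z_1^{-2})v\big)
=\delta^3WT_n(z_1^{-1}z_2)v.
\]
Among the sites on the axes, only $(1,0)$ is moved to an axis by the step $(-1,1)$. This proves \eqref{eq:out}.

\emph{Step 3: the change of basis.} Define
\[
R=I+\Phi\big((G-I)\Lambda-T_n(\mathbf b)\Gamma\big)-\psi_1T_n(\mathbf c)\Lambda.
\]
By \eqref{eq:mult}, $R=T_n(\rr_k)$ for a trigonometric polynomial $\rr_k$, and the coefficients of $\rr_k-I$ have inner columns. The norm $\|\rr_k-I\|_\infty$ is at most an absolute constant times $\delta$. Fix $\delta\le1/4$, independently of $k$, so that this is at most $\varepsilon$.

The rows of $B_0$ have norm at least $\sqrt2$, so those of $B$ have norm at least $\sqrt2-\sqrt{32}\,\varepsilon\ge1/2$. Thus Lemma \ref{lem:model} applies with $\mu=1/2$ and $\|\rr_k\|_\infty\le9/8$, which allows every $\omega\le1/1296$.

Let $q=Rp$. Applying $\Gamma$ and $\Lambda$ to this equation gives $\Gamma p=\Gamma q$ and $G\Lambda p=\Lambda q+T_n(\mathbf b)\Gamma q$. Since the range of $\Phi$ lies in $V$,
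\[
p-q-\psi_1T_n(\mathbf c)G^{-1}\big(\Lambda q+T_n(\mathbf b)\Gamma q\big)\in V.
\]
We have $\|G^{-1}\|\le2$, and $\psi_1$ is orthogonal to $V$ in every cell. So \eqref{eq:base}, \eqref{eq:Lam}, \eqref{eq:Gam} and \eqref{eq:out} yield
\begin{equation}\label{eq:key}
\Big|\dist(p,V)-\sqrt6\,\delta^3\pi_k^{(n-1)}\,|q(0,0)|\Big|\le C[q].
\end{equation}
As before, $[q]^2\le64\,p^T\hat Cp\le64\,p^TSp$. On the infinite grid the corner term is absent, and we obtain (H2) for every $k$.

\emph{Step 4: the two cases.} If $k\notin\HH$, then $\pi_k^{(n-1)}=0$ for all $n$. By \eqref{eq:key}, $\kappa_S\le C$, and Lemma \ref{lem:two}(a) gives $\rho_0$.

If $k\in\HH$, then $\pi_k^{(n-1)}$ is bounded away from zero for large $n$. For $m-\ell=1$, take
\[
q(i)=\log\frac{N}{1+\max(i_1,i_2)}.
\]
Then $q(0,0)=\log N$, and \eqref{eq:base} gives $q^TS_0q\le2\sum_{j=1}^{N}j\cdot j^{-2}\le C\log N$. For $m-\ell=2$, take $q(i)=(N-i_1)^2(N-i_2)^2$. Then $q(0,0)=N^4$ and $q^TS_0q\le8N^6$.

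Apply \eqref{eq:key} to $p=R^{-1}q$, for which $p^TSp=q^TS_0q$. For large $n$, $\kappa_S$ is at least a positive multiple of $\log n$ in the first case and of $n^2$ in the second. Lemma \ref{lem:two}(b) concludes the proof.
\end{proof}

\subsection{The undecidability theorem}

\begin{Theorem}\label{thm:main}
Consider the regular admissible data with $s_a=s_c=64$, the five-point Laplacian as velocity matrix, bilinear interpolation, and kernels of dimension exactly one in {\rm(H1)}. On these inputs:
\begin{enumerate}
\item no algorithm halts exactly when the TGM is optimal;
\item no algorithm halts exactly when the TGM is not optimal;
\item for some $\varepsilon_0>0$, no algorithm computes $\limsup_n\rho_n$ with error at most $\varepsilon_0$.
\end{enumerate}
\end{Theorem}

\begin{proof}
An algorithm as in 1, applied to the data of Theorem \ref{thm:gap} with $(\ell,m)=(1,2)$, would halt exactly when $k\notin\HH$. So would an algorithm as in 2, applied to the data of Theorem \ref{thm:stokes}. But the complement of $\HH$ is not semidecidable. With $\varepsilon_0=(1-\rho_0)/3$, an algorithm as in 3 would decide $\HH$ by Theorem \ref{thm:gap}.
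\end{proof}

Thus every computable list of checkable sufficient conditions misses some optimal method. Likewise, every computable list of checkable necessary conditions is passed by some method that is not optimal.

\section{Extension to Krylov acceleration}\label{sec:krylov}

Consider GMRES for $\Ah$ in the norm $\|\cdot\|_{\mathcal D^{-1}}$, preconditioned from the right by one Jacobi step followed by the coarse grid correction. The initial iterate is also assumed to have undergone a coarse grid correction.

In the scaling and notation of Lemma \ref{lem:two}, the initial residual then lies in $\range Q$. One preconditioned step maps the residual $Qx$ to $Q(I-\omega Z^{-1})x$. So the residual norm after $j$ steps of GMRES is the minimum of $\|t(\Sigma_n)r_0\|$ over the real polynomials $t$ with degree at most $j$ and $t(0)=1$, where
\[
\Sigma_n=QZ^{-1}Q^T=\Ah-\Ah\PP(\PP^T\Ah\PP)^{-1}\PP^T\Ah.
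\]

\begin{Theorem}\label{thm:gmres}
The symbols in Theorem \ref{thm:stokes} can be chosen so that the following also holds.
\begin{enumerate}
\item If $k\in\HH$, this GMRES iteration converges linearly, at a rate independent of $n$.
\item If $k\notin\HH$, then for every $j$ and all sufficiently large even $n$, there is a nonzero initial residual whose norm is reduced by at most a factor $2$ in $j$ steps.
\end{enumerate}
\end{Theorem}

\begin{proof}
The first assertion follows from \eqref{eq:contr}. For the second, write $\Ah(\theta)$, $\PP(\theta)$, $Z(\theta)$, $\Sigma(\theta)$ for the matrices formed from the symbols on $\Omega(\theta)$, where $\theta\notin\{0,\pi\}^2$. We first arrange that no nonzero polynomial annihilates $\Sigma(\theta)$ for all such $\theta$.

If one did, $Z(\theta)$ would have only finitely many possible eigenvalues. The continuous function $\det Z(\theta)$ would then be a nonzero constant. By Jacobi's identity for complementary minors,
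\[
\det(\PP^H\Ah\PP)(\theta)=\det Z(\theta)\,\det\Ah(\theta)\,\det(\PP^H\PP)(\theta).
\]
The other three determinants are Laurent polynomials in $z_1,z_2$, and $\det\Ah(\theta)$ has the factor $\det\rr_k=a_1a_2$. So $a_1$ would divide the left side. Since the change of basis is the identity on the coarse space, the left side is a nonzero Laurent polynomial that does not depend on $\g_k$.

In the proof of Theorem \ref{thm:stab} we are free to multiply both $h$ and $a$ by $2-s^J$. Then $2-z_2^J$ divides $a_1$, which is impossible for large $J$. Fix such a $J$.

Let $\tilde\Sigma_n$ be the analogue of $\Sigma_n$ with antiperiodic boundary conditions. It is unitarily similar to the direct sum of the matrices $\Sigma(\theta)$ on a uniform grid that avoids $\{0,\pi\}^2$. By \eqref{eq:Z}, $\Sigma_n$, $\tilde\Sigma_n$ and $\Sigma(\theta)$ are uniformly bounded. The matrices $\Ah,\mathcal D,\PP$ differ from their antiperiodic versions in $O(n)$ rows, so $\Sigma_n-\tilde\Sigma_n$ has rank $O(n)$.

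Let $\nu$ be the order of $\Sigma_n$, which is proportional to $n^2$. For real polynomials $t$ of degree at most $j$, it follows that
\[
\nu^{-1}\|t(\Sigma_n)\Sigma_n\|_F^2\longrightarrow
\text{const}\cdot\int\|t(\Sigma(\theta))\Sigma(\theta)\|_F^2\,d\theta .
\]
By the first part of the proof, the limit is a positive definite quadratic form in the coefficients of $t$.

Now let $k\notin\HH$. By the proofs of Lemma \ref{lem:two}(b) and Theorem \ref{thm:stokes}, $\Sigma_n$ has a real unit eigenvector $x_n\in\range Q$ whose eigenvalue $\lambda_n$ tends to zero. Let $\xi$ be a centered Gaussian vector with covariance $I/\nu$. For a matrix $H$, the quantity $\xi^TH\xi$ has mean $\nu^{-1}\operatorname{tr}H$ and variance at most $2\|H\|^2/\nu$. The quantity $x_n^TH\xi$ has mean zero and variance at most $\|H\|^2/\nu$.

Apply Chebyshev's inequality to the finitely many matrices $(\Sigma_n^i)^T\Sigma_n^{i'}$ with $0\le i,i'\le j+1$. Choosing a suitable $\xi$ and a fixed small multiple $y_n$ of $\Sigma_n\xi$, we obtain $y_n\in\range Q$ with $\|y_n\|\le1$ and
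\[
\|t(\Sigma_n)y_n\|^2\ge(c-o(1))|t|^2,\qquad
|x_n^Tt(\Sigma_n)y_n|\le o(1)|t|.
\]
Here $c>0$, $|t|$ is the norm of the coefficient vector, and the estimates are uniform in $t$.

Take $r_0=x_n+y_n$, so that $\|r_0\|\le2$. If $t(0)=1$, then $|t|\ge1$ and $|t(\lambda_n)-1|\le o(1)|t|$. Therefore
\[
\|t(\Sigma_n)r_0\|^2\ge1+(c-o(1))|t|^2\ge1
\]
for large $n$, which is the second assertion.
\end{proof}

\section{Choice of prolongations with guaranteed convergence}\label{sec:repair}

So far the prolongations were part of the input. If they may be replaced, the symbols suffice to obtain an optimal method. The construction is an instance of the local null space principle of spectral element-based algebraic multigrid \cite{amge}.

\begin{Theorem}\label{thm:repair}
From admissible data one can compute an integer $b$, a relaxation parameter $\omega$, and new prolongations $P_A,P_{\hat C}$ with the following properties. Each prolongation repeats one fixed block on the aggregates of $b\times b$ sites, and has at most a quarter as many columns as rows. The resulting TGM satisfies $\sup\rho_n<1$, where the supremum is over the multiples $n$ of $b$ for which $\mathcal A_n$ is nonsingular.
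\end{Theorem}

\begin{proof}
Let $r$ bound the degree of $\f_B$ in each variable, and let $b>2r$. Let $N_b$ consist of the rows of $T_b(\f_B^H)$ at the sites in $\{r,\dots,b-r-1\}^2$. It is obtained from $\mathcal C_b(\f_B^H)$ by deleting at most $8s_arb$ rows. By (H1), that circulant matrix has a kernel of dimension at most one. Hence $\dim\ker N_b\le1+8s_arb$.

Let the block of $P_{\hat C}$ be a rational basis of $\ker N_b$. The copies of $N_b$ on the different aggregates are disjoint sets of rows of $B^T$. If $\sigma$ is the smallest positive singular value of $N_b$, then
\[
\sigma^2\dist(p,\range P_{\hat C})^2\le\|B^Tp\|^2\le\|\f_A\|_\infty\,p^TSp.
\]

By (H1) and the {\L}ojasiewicz inequality \cite[Section 2.6]{bcr}, there are $m$ and $c>0$ such that $\f_A\ge c\,(|1-z_1|^{2m}+|1-z_2|^{2m})I$. Such an $m$ can be computed, because each instance of this statement is a sentence in the decidable first-order theory of the real field. Thus $u^TAu$ controls the $m$th differences of $u$ within all aggregates. Let the block of $P_A$ span their common kernel. This consists of the polynomials of degree less than $m$ in each variable and has dimension $2s_am^2$.

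Fix $b$ so large that both dimensions are at most a quarter of the corresponding numbers of unknowns in an aggregate.

Since $\alpha<2/\beta$, the matrix $M$ has computable positive bounds independent of $n$. If $\mathcal A_n$ is nonsingular, each row of $B$ contains one of the finitely many nonzero entries of the Fourier coefficients of $\f_B$. So $D_{\hat C}$ also has computable positive bounds. It follows that $\kappa_A$ and $\kappa_S$ are uniformly bounded.

Finally, the symbol
\[
\begin{bmatrix}\f_A&\f_B^H\\\f_B&\|\f_S\|_\infty I\end{bmatrix}
\]
is positive semidefinite, and so are its Toeplitz matrices. Hence $S\le\|\f_S\|_\infty I$. The norm $\|\f_S\|_\infty$ can be bounded by the same decision procedure, so $\gamma$ has a computable upper bound. Take $\omega$ equal to the reciprocal of that bound and apply Lemma \ref{lem:two}(a).
\end{proof}

\section{Conclusions}

The circulant convergence conditions of \cite{source} do not imply optimality for bi-level block Toeplitz saddle-point systems, and no computable condition on the symbols characterizes it. There are two separate obstructions at a corner of the grid: a loss of stability, and a layer that the coarse space fails to represent. The first persists under GMRES acceleration. The second occurs under arbitrarily small perturbations and makes the asymptotic convergence factor impossible to approximate. Both are avoided by prolongations built from local null spaces.

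The examples rest on exact identities between Fourier coefficients, so they make no statement about generic symbols. They also do not show that the particular finite element method tested in \cite{source} fails. We leave open whether stability is decidable for scalar or $2\times2$ bivariate trigonometric polynomials, and whether optimality of the TGM is decidable for a scalar pressure block.

\end{document}
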